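# Coalescence limits the timescale of driven branching networks with bounded weights, whatever their topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance of a spreading process from criticality is often read off the decay time $\tau$ of the autocorrelation of its total activity. In a large all-to-all branching network with external input rate $h$ per node, coalescence keeps $\tau$ finite even at the critical point. We ask whether a different wiring can do better. We allow all finite directed networks with weights at most $1-e^{-J}$, with no restriction on size, degrees or microscopic branching parameter. For $J<h$, we prove that none of them is slower than the infinite critical all-to-all network with input $h-J$. For all $0<h,J\le1$, we show that the longest possible timescale is $h^{-1}\sqrt{J/\ln(1+J/h)}$ up to universal factors. We find the exact prefactor in three limits, one of which covers $h\to0$ at fixed $J$. In each limit, all-to-all networks are asymptotically the slowest. These results concern long time lags. The one-step linear-regression estimator, in contrast, can be arbitrarily close to one for every $h$ and $J$.

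## I. Introduction

Branching networks describe how spikes or infections pass from node to node [1–3]. Their wiring is rarely known, so their state is usually summarized by a macroscopic branching parameter $\hat m=e^{-1/\tau}$, inferred from the total activity [4]. External input moves such systems away from criticality [5].

Zierenberg, Wilting, Priesemann and Levina [1] computed the size of this effect for large all-to-all networks. Because simultaneous activations of a node coalesce, a critical network with input rate $h$ appears to have $\hat m\approx1-\sqrt{2h}$. They suggested that the largest values measured in cortex, about $0.994$, are nearly as close to one as coalescence permits. This reading presumes that no other wiring comes much closer, which is not obvious. A directed ring with weights near one has almost no internal coalescence and approaches the elementary bound $\tau\le1/h$.

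Rigorous results on relaxation mostly concern the closely related susceptible–infected–susceptible epidemic. He, Luczak and Ross [6] determined its mixing time with external input on the complete graph. The bounds of Refs. [7,8] apply to general graphs, but require the infection rate to be small compared with the inverse spectral radius or inverse maximal degree. Without input, Clancy [9] showed that heterogeneity shortens persistence in a class of large structured populations. To our knowledge, $\tau\le1/h$ was the only available bound covering all topologies at and above threshold.

Here we ask: "Given the input rate and a cap on the individual weights, how close to critical can any network appear?" After reducing the question to an eigenvalue problem (Sec. II), we answer it for weights small compared with the input (Sec. III A) and then for an arbitrary ratio of the two (Secs. III B–III D). We show why long lags are needed (Sec. III E) and discuss the consequences for inference (Sec. IV).

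## II. Model and methods

### A. Branching network

Let $X_t\subseteq\{1,\dots,N\}$ be the set of active nodes at integer time $t$, and let $A_t=|X_t|$. An active node $j$ activates node $i$ in the next step with probability $w_{ij}=1-e^{-J_{ij}}$. Each node also receives Poisson input of rate $h>0$. All these events are independent, and self-couplings are allowed.

For sets of nodes we write $J_{YX}=\sum_{i\in Y,\,j\in X}J_{ij}$, and likewise $J_{iX}$ and $J_{Yj}$. Given $X_t=X$, the nodes update independently with

$$\mathbb P(i\in X_{t+1}\mid X_t=X)=1-e^{-h-J_{iX}}.\tag{1}$$

Our only assumption on the network is $0\le J_{ij}\le J$. For small weights, $J$ is essentially the largest permitted weight. A network is *all-to-all* if all its weights equal some $w$. Its microscopic branching parameter is then $Nw$.

### B. Macroscopic branching parameter

In the stationary state, the regression slope at lag $t$ is

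$$r_t=\frac{\mathrm{Cov}[A_0,A_t]}{\mathrm{Var}[A_0]}.\tag{2}$$

The linear-regression estimator of Ref. [1] is $\hat m_{\rm LR}=r_1$. Multistep regression [4] instead fits the exponential decay of $r_t$. We study the asymptotic decay,

$$\hat m=\lim_{t\to\infty}r_t^{1/t}=e^{-1/\tau}.\tag{3}$$

The limit exists by Sec. II C. For a stationary branching process the two definitions agree. We write $\tau_{\max}(h,J)$ for the supremum of $\tau$ over all finite networks with couplings at most $J$.

For the infinite critical all-to-all network, Ref. [1] gives $\hat m_{\rm LR}=\mu(h)$, the unique solution in $(0,1)$ of

$$\mu=e^{\mu-1-h}.\tag{4}$$

Since $h=\mu-1-\ln\mu$ lies between $(1-\mu)^2/2$ and $(\ln\mu)^2/2$,

$$\sqrt{2h}\le-\ln\mu(h)\le\sqrt{2h}+h.\tag{5}$$

### C. Ancestor process

We use the standard duality for additive particle systems [10], with the input acting as the ghost field of percolation [11]. The *ancestor process* $Y_t$ follows the connections backwards. Each $i\in Y_t$ sends an independent Poisson number of arrows, with mean $J_{ij}$, to each node $j$. The set $Y_{t+1}$ consists of the nodes that are hit.

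Let $P$ be the transition matrix of this process. On nonempty sets define $Q(Y,Y')=e^{-h|Y|}P(Y,Y')$, so that

$$Q^t1(Y)=\mathbb E_Y\Big[e^{-h\sum_{s<t}|Y_s|};\,Y_t\ne\emptyset\Big].\tag{6}$$

Here $\mathbb E[\,\cdot\,;B]$ denotes an expectation restricted to the event $B$.

Equation (1) gives $\mathbb P_X(X_1\cap Y=\emptyset)=e^{-h|Y|}\,\mathbb P_Y(Y_1\cap X=\emptyset)$. Iterating, we obtain

$$\mathbb P_X(i\in X_t)-\mathbb P_\emptyset(i\in X_t)=\sum_YQ^t(\{i\},Y)\,\mathbf 1[X\cap Y\ne\emptyset].\tag{7}$$

It follows that **$\hat m$ is the spectral radius of $Q$**. Indeed,

$$\mathrm{Cov}[A_0,A_t]=\sum_{i,Y}Q^t(\{i\},Y)\sum_j\mathrm{Cov}\big[\mathbf 1[j\in X_0],\mathbf 1[X_0\cap Y\neq\emptyset]\big].$$

Increasing functions of independent variables are nonnegatively correlated [12], so every covariance on the right is nonnegative. Those with $j\in Y$ are positive, because the stationary law has full support. Hence $r_t$ is comparable to $\sum_iQ^t1(\{i\})$, with constants independent of $t$. The process started from $Y$ is the union of those started from its elements, so $Q^t1(Y)\le\sum_{i\in Y}Q^t1(\{i\})$. Thus $r_t$ is comparable to $\|Q^t\|$, and Gelfand's formula proves the claim.

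Equation (6) now gives $\tau\le1/h$. Applying Jensen's inequality to it shows that, for a fixed network,

$$h\,\tau(h)\le H\,\tau(H)\qquad\text{for }h\le H.\tag{8}$$

## III. Results

### A. For weak couplings the critical all-to-all network sets the limit

**Result 1.** *For $0<J<h$, the supremum over all finite networks with couplings at most $J$ satisfies*

$$\mu(h)\le\sup\hat m\le\mu(h-J).\tag{9}$$

*The left inequality holds for every $J>0$ and follows from critical all-to-all networks alone. For $J<h$ and $t\ge1$, changing the initial state of any of these networks changes $\mathbb P(i\in X_t)$ by at most*

$$\mu(h-J)^{t-1}\ln\frac1{1-e^{-h}}.\tag{10}$$

*Proof.* Put $h'=h-J$ and $\mu=\mu(h')$. By Eq. (4), $\mu e^{h'+u}=e^{u+\mu-1}\ge u+\mu$, so

$$u\le\mu\,(e^{h'+u}-1).\tag{11}$$

In mean-field theory, this inequality expresses contraction in Thompson's metric [13]. To use it for the stochastic network, take any random set $X$ and define

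$$f_X(Y)=\mathbb P(|X\cap Y|=1).$$

Let $X'$ be the successor of $X$ under Eq. (1) with the reduced input $h'$. We claim that

$$Qf_X\le\mu f_{X'}.\tag{12}$$

By linearity we may take $X$ deterministic. For $|Y|=k$, independence gives

$$Qf_X(Y)=e^{-hk-J_{YX}}\sum_{j\in X}\big(e^{J_{Yj}}-1\big),$$

$$f_{X'}(Y)=e^{-h'k-J_{YX}}\sum_{i\in Y}\big(e^{h'+J_{iX}}-1\big).$$

Since $e^y-1\le ye^y$ and $J_{Yj}\le Jk$, the first sum is at most $e^{Jk}J_{YX}$. By Eq. (11), the second is at least $J_{YX}/\mu$. This proves Eq. (12). Iterating it gives $Q^tf_X\le\mu^t$.

Let $X^\theta$ contain each node independently with probability $\theta$, so that $f_{X^\theta}(Y)=k\theta(1-\theta)^{k-1}$. Then

$$Q1(Y)\le e^{-hk}=\int_{1-e^{-h}}^1f_{X^\theta}(Y)\,\frac{d\theta}{\theta}.$$

Applying $Q^{t-1}$ bounds $Q^t1$ by the expression (10). This gives the right inequality in Eq. (9) and, by Eq. (7), the statement about initial states.

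For the left inequality, take the all-to-all network with $w=1/N$. Then $Q$ reduces to a matrix $q_N$ on the sizes $k=|Y|$, and $\hat m^t\ge q_N^t(1,1)$. As $N\to\infty$, its entries tend to $q(k,k')=e^{-hk}e^{-k}k^{k'}/k'!$. Including $k'=0$, the generating function of $q(k,\cdot)$ is $\phi(z)^k$, with $\phi(z)=e^{z-1-h}$. Since $\phi'=\phi$,

$$\liminf_{N\to\infty}q_N^t(1,1)\ge(\phi^{\circ t})'(0)=\prod_{s=1}^t\phi^{\circ s}(0).$$

The factors tend to the fixed point $\mu(h)$. Taking $t$-th roots completes the proof. ∎

Combining Eqs. (5) and (9), and using Eq. (8) with $H=2J$, we obtain an explicit bound for all parameters:

$$\tau_{\max}\le\begin{cases}1/\sqrt{2(h-J)},&h\ge2J,\\[2pt] \sqrt{2J}/h,&h\le2J.\end{cases}\tag{13}$$

### B. The longest timescale for any ratio of coupling to input

When $J\gg h$, Eq. (13) misses a logarithm. Put $L=\ln(J/h)$, and let $\sim$ mean that a ratio tends to one.

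**Result 2.** *There are universal constants $C_1,C_2>0$ such that, for all $0<h,J\le1$,*

$$\frac{C_1}{h}\sqrt{\frac{J}{\ln(1+J/h)}}\le\tau_{\max}(h,J)\le\frac{C_2}{h}\sqrt{\frac{J}{\ln(1+J/h)}}.\tag{14}$$

*Within this range of parameters,*

$$\tau_{\max}\sim\begin{cases}1/\sqrt{2h}&\text{if }h\to0\text{ and }J/h\to0,\\[2pt] h^{-1}\sqrt{J/(2L)}&\text{if }L\to\infty\text{ and }JL\to0,\\[2pt] h^{-1}\sqrt{J/L}&\text{if }JL\to\infty.\end{cases}\tag{15}$$

*Both statements remain true if the supremum is restricted to all-to-all networks.*

*Proof.* Equations (5), (9) and (13) give the first line of Eq. (15). They also give Eq. (14) when $J/h$ stays bounded.

For $L\to\infty$, write $K=1/(h\tau)$. We show in Sec. III C that every sequence of networks satisfies

$$K+\frac1{2J}\ge(1-o(1))\sqrt{L/J},\tag{16}$$

$$K\ge(1-o(1))\sqrt{2L/J}\qquad\text{if }JK\to0.\tag{17}$$

Passing to a subsequence, either $JK\to0$ or $JK$ stays bounded away from zero. In the second case $1/J=O(K)$, so Eq. (16) applies up to a constant factor. Thus $K/\sqrt{L/J}$ cannot tend to zero in either case.

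If $JL\to0$, the second case even forces $K\gg\sqrt{L/J}$, so the bound in Eq. (17) holds for all networks. If $JL\to\infty$, the term $1/(2J)$ in Eq. (16) is negligible.

This gives all the upper bounds on $\tau_{\max}$. In Sec. III D we construct all-to-all networks that match them: asymptotically for $JL\to0$ and $JL\to\infty$, and up to a bounded factor when $JL$ has a finite positive limit. Every sequence of parameters has a subsequence of one of the types treated, so the constants in Eq. (14) are uniform. ∎

### C. Long memory requires many ancestors

The ancestor process faces a trade-off. A large set $Y_t$ is soon hit by external input, while a small one soon dies out. We now quantify this for an arbitrary network with $\hat m>0$ (otherwise there is nothing to prove).

The matrix $P(Y,Y')e^{-h|Y'|}$ on nonempty sets is similar to $Q$. By the Perron–Frobenius theorem, it has a left eigenvector $\nu$ with eigenvalue $\hat m$ that is a probability vector. Start the ancestor process from $\nu$ and write $k_t=|Y_t|$.

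Mark each time $t\ge1$ independently with probability $1-e^{-hk_t}$, without affecting the evolution. Let $\mathcal E_t$ be the event that $Y_t\neq\emptyset$ and no time up to $t$ is marked. Then

$$\mathbb P(Y_t=Y,\ \mathcal E_t)=\hat m^t\nu(Y).\tag{18}$$

Since $\hat m=e^{-hK}$, we obtain

$$\mathbb P(Y_T=\emptyset)\le ThK,\qquad\mathbb E[1-e^{-hk_1}]\le hK,\qquad\mathbb E k_0\le K.\tag{19}$$

The last inequality follows from $\hat m\,\mathbb Ee^{hk_0}=\mathbb P(Y_1\ne\emptyset)\le1$ and Jensen's inequality.

Let $n_t=\sum_jJ_{Y_tj}$ be the mean number of arrows leaving $Y_t$, and let $\bar k=\mathbb E[k_1\mid Y_0]$. Because $J_{Y_0j}\le Jk_0$ and $y/(1+y)\le1-e^{-y}\le y$,

$$\frac{n_0}{1+Jk_0}\le\bar k\le n_0.\tag{20}$$

Given $Y_0$, the size $k_1$ is a sum of independent Bernoulli variables. Hence, for $u\ge0$,

$$\mathbb E[e^{-uk_1}\mid Y_0]\le e^{-(1-e^{-u})\bar k},\qquad\mathbb E[k_1^2\mid Y_0]\le\bar k^2+\bar k.\tag{21}$$

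To prove Eq. (16), we may assume $K\le\sqrt{L/J}$. Fix $\eta\in(0,1)$ and put $M=2\sqrt{(1-\eta)L/J}$. Since $\mathbb Ee^{-n_0}=\mathbb P(Y_1=\emptyset)\le hK$,

$$\mathbb P\big(n_0<(1-\eta)L\big)\le JKe^{-\eta L}\le\sqrt L\,e^{-\eta L}\to0.$$

Outside this event, Eq. (20) gives $\bar k\,(k_0+1/J)\ge M^2/4$. The inequality of arithmetic and geometric means then yields

$$\min(\bar k,M)+k_0+1/J\ge M.$$

Both $h$ and $hM$ tend to zero, so Eqs. (19) and (21) give $\mathbb E\min(\bar k,M)\le(1+o(1))K$. Taking expectations, we find $(2+o(1))K+1/J\ge(1-o(1))M$. Letting $\eta\to0$ proves Eq. (16).

When $JK\to0$, extinction takes many steps, and this one-step argument is too weak. We prove Eq. (17) in Appendix A by thinning the ancestor process gradually.

### D. Supercritical all-to-all networks attain the bounds

Set all couplings equal to $J$. The size of the ancestor set then moves from $k$ to $k'\sim\mathrm{Bin}(N,1-e^{-Jk})$. We choose $N$ just large enough that extinction is rarer than external input. The competition between these two rare events is known from epidemics with very weak self-infection [6,14].

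Suppose that $L\to\infty$ and $JL$ stays bounded away from zero. Then $\ln(1/h)\sim L$. Put $k_*=\sqrt{\ln(1/h)/J}$ and $\theta=Jk_*$, and choose

$$N=\left\lceil\frac{\theta k_*}{\theta-\ln(2-e^{-\theta})}\right\rceil.$$

The function

$$\Psi(k)=-\ln\mathbb Ee^{-\theta k'}=-N\ln\big[e^{-\theta}+(1-e^{-\theta})e^{-Jk}\big]$$

is increasing and concave in real $k\ge0$, with $\Psi(0)=0$ and $\Psi(k_*)\ge\theta k_*$. Hence $\Psi(k)\ge\theta\min(k,k_*)$. Since $e^{-\theta k_*}=h$, the positive function $f(k)=1-e^{-\theta k}$ satisfies

$$Qf\ge e^{-hN}(1-h)f.$$

Thus $K\le N+2$ for small $h$. This is $O(\sqrt{L/J})$, and it is $(1+o(1))\sqrt{L/J}$ if $JL\to\infty$. In the latter limit, the microscopic branching parameter diverges.

For $L\to\infty$ and $JL\to0$, a finer test function is needed. Appendix B shows that barely supercritical networks, with $Nw-1\sim\sqrt{JL/2}$, achieve

$$K\le(1+o(1))\sqrt{2L/J}.\tag{22}$$

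### E. Feedforward networks can mislead the linear-regression estimator

**Result 3.** *For every $h,J>0$, there are networks with couplings at most $J$ that have $\hat m=0$ and $\hat m_{\rm LR}$ arbitrarily close to one.*

*Proof.* Take a source node without incoming connections, so that its states $\xi_t$ are independent and identically distributed. Follow it by $R$ layers of sizes $N_1,\dots,N_R$. The source couples to every node of layer 1 with strength $J$. Every node of layer $l$ couples to every node of layer $l+1$ with strength $1/N_l$.

Let $a_l$ and $a_l+\Delta_l$ be the $l$-th iterates of $u\mapsto1-e^{-h-u}$ started at $0$ and at $J$, respectively. Then $\Delta_l>0$. Choose $N_l=\lceil M/\Delta_l\rceil$ and let $M\to\infty$. By the law of large numbers, the active fraction of layer $l$ at time $t$ tends in probability to $a_l+\Delta_l\xi_{t-l}$. Therefore

$$A_t/M\to\text{const}+\sum_{l=1}^R\xi_{t-l}.$$

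These variables are uniformly bounded, so $r_t\to1-t/R$ for $t\le R$. Here $R$ is arbitrary. On the other hand, the ancestor process dies within $R+1$ steps, so $\hat m=0$. ∎

## IV. Discussion

We have shown that a cap on individual weights suffices for coalescence to limit the timescale of every driven branching network. For couplings much weaker than the input, the all-to-all value of Ref. [1] is the limit for all topologies. For couplings much stronger than the input, that value can be exceeded by an unbounded factor, and finite supercritical networks achieve this. Even then, any fixed cap $J\le1$ keeps $\tau$ below the elementary bound $1/h$ by a factor of order $\sqrt{\ln(1/h)}$.

The upper bounds extend to unequal input rates $h_i\ge h$, because raising an input rate only decreases the entries of $Q$. Equation (9) can therefore be read as an inference rule that needs no knowledge of the wiring:

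$$\min_ih_i\le\max_{i,j}J_{ij}+\hat m-1-\ln\hat m.$$

Within this model, a long-lag value $\hat m=0.994$ implies that the weakest input exceeds the strongest coupling by less than $2\times10^{-5}$.

For the cortical estimate $h=10^{-5}$ used in Ref. [1], we have $\mu(h)\approx0.9955$. The suggestion that $0.994$ is nearly maximal thus holds for every topology if $J\ll10^{-5}$. For $J=10^{-4}$, Eq. (13) guarantees only $\hat m\le0.9993$. Result 3 also shows that these bounds cannot be applied to a fixed range of lags without further assumptions.

Two crossover windows remain, where either $J/h$ or $JL$ is of order one. There we have proved that all-to-all networks are optimal only up to a constant factor. Whether they are asymptotically optimal in these windows as $J\to0$ is open. We have not treated inhibition, refractory periods or continuous time.

## Appendix A: Extinction by gradual thinning

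We prove Eq. (17) in the setting of Sec. III C. Fix $\eta\in(0,1/10)$ and put $\Lambda=L-\ln(3/\eta^2)$. Far enough along the sequence, $JK\le\eta^2/6$ and $\Lambda\ge1/\eta$. Since $K\ge1$, we also have $h\le J\le\eta$. Write

$$b_t=Jk_t,\qquad U=\mathbb E[Jn_0;\,Jn_0\le\eta],\qquad c(y)=\ln\frac{e^y-1}{y}.$$

The function $c(y)=\ln\int_0^1e^{vy}dv$ is increasing and convex on $\mathbb R$. For $y\ge0$ it satisfies $0\le c(y)\le\min(y,\,y/2+y^2/24)$.

**Two preliminary estimates.** If $b_0\le1$ and $Jn_0>\eta$, then $J\bar k\ge\eta/2$ by Eq. (20). Equation (21) then gives $\mathbb E[1-e^{-b_1}\mid Y_0]\ge1-e^{-\eta/4}\ge\eta/5$. By Eq. (19), $\mathbb P(b_0>1)\le JK$ and

$$\mathbb E[1-e^{-b_1}]\le(J/h)\,\mathbb E[1-e^{-hk_1}]\le JK.$$

Consequently,

$$\mathbb P(Jn_0>\eta)\le JK(1+5/\eta)\le\eta.\tag{A1}$$

Next, $(b-c(b))e^{-b}\ge\max(0,\,b/2-b^2)$ for $b\ge0$. By Eq. (18),

$$\mathbb E[b_0-c(b_0)]\ge\mathbb E\big[(b_1-c(b_1))e^{-hk_1}\big]\ge\mathbb E[b_1/2-b_1^2;\,Jn_0\le\eta].$$

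On the event $Jn_0\le\eta$, Eqs. (20) and (21) give $\mathbb E[b_1\mid Y_0]\ge Jn_0-\eta b_0$ and $\mathbb E[b_1^2\mid Y_0]\le2\eta Jn_0$. Using $\mathbb Eb_0\le JK$, we conclude that

$$\mathbb E\,c(b_0)\le(1+\eta)JK-(\tfrac12-2\eta)U.\tag{A2}$$

**The thinning schedule.** Let $G(s)=0$ for $s\le0$. For $s>0$, let $G$ solve $G'=(G-G^3+\eta)/2$ until it reaches $1$, at some $s=\sigma\le2/\eta$. Set $G=1$ afterwards, and put $F=G^2$. Then

$$F'\ge F(1-F)\ \text{ on }(0,\sigma),\qquad\int G'^2\,ds=\tfrac18+\tfrac\eta2.\tag{A3}$$

Define

$$d=\frac{1+\eta}{1-4\eta}JK,\qquad T=\Big\lceil\frac{\sigma}{\eta d}\Big\rceil\le\frac{3}{\eta^2JK}.$$

Thus $ThK\le e^{-\Lambda}\le\eta$. Let $d_t=d$ if $\mathcal E_t$ occurs and $Jn_t\le\eta$, and let $d_t=0$ otherwise. Put

$$D_t=\sum_{r<t}\big(d_r-c(b_r)\big).$$

The positive part of $D_T$ satisfies $\mathbb ED_T^+\ge\mathbb E[D_T;\mathcal E_T]$. Equations (18), (A1) and (A2), with $\hat m^T\ge1-\eta$ and $\sigma/T\le\eta d$, therefore give

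$$\frac{\mathbb ED_T^+-\sigma}{T}\ge(1-3\eta)d-\mathbb E\,c(b_0)\ge\eta d+(\tfrac12-2\eta)U.\tag{A4}$$

**The thinned process.** For a parameter $s\ge\sigma$, put $s_t=s-D_t$. Define $Z_t\subseteq Y_t$ as follows. Start with $Z_0=Y_0$. Keep each arrow leaving $Z_t$ independently with probability

$$\rho_t=F(s_t-d_t)/F(s_t),$$

where $0/0=1$. Let $Z_{t+1}$ be the set of nodes hit by kept arrows.

Let $\mathcal G_t$ record the sets $Y_0,\dots,Y_t$ and the marks up to time $t$, but not the arrows. We claim that

$$\mathbb P(i\in Z_t\mid\mathcal G_t)\le F(s_t)\qquad\text{for }i\in Y_t.\tag{A5}$$

This holds at $t=0$, since $F(s)=1$. Suppose it holds at time $t$. Given the full past and $Y_{t+1}$, a node $j\in Y_{t+1}$ belongs to $Z_{t+1}$ with probability

$$\frac{1-e^{-\rho_tJ_{Z_tj}}}{1-e^{-y}},\qquad y=J_{Y_tj}\le b_t.$$

Given $\mathcal G_t$, the set $Z_t$ is independent of $Y_{t+1}$ and of the next mark. Jensen's inequality and the induction hypothesis thus yield

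$$\mathbb P(j\in Z_{t+1}\mid\mathcal G_{t+1})\le\frac{1-e^{-\kappa y}}{1-e^{-y}},\qquad\kappa=F(s_t-d_t).$$

If $\kappa$ is $0$ or $1$, the induction step is immediate. Otherwise, the log-odds of the right side exceed those of $\kappa$ by

$$c(\kappa y)-c(\kappa y-y)\le c(y)-c(0)\le c(b_t),$$

by convexity of $c$. By Eq. (A3), the log-odds of $F$ grow at rate at least one until $F$ reaches $1$. The right side is therefore at most $F(s_t-d_t+c(b_t))=F(s_{t+1})$, which proves Eq. (A5).

In particular, $Z_T=\emptyset$ almost surely on the event $D_T\ge s$.

**The cost of thinning.** Let $\mathcal H_s$ be the relative entropy of the law of $(Z_0,\dots,Z_T)$ with respect to that of $(Y_0,\dots,Y_T)$. Reducing a Poisson mean from $u$ to $\rho u$ costs relative entropy

$$u(\rho\ln\rho+1-\rho)\le u\,\frac{(1-\rho)^2}{1+\rho}\le2u(1-\sqrt\rho)^2.$$

Here we used $\ln\rho\le-2(1-\rho)/(1+\rho)$ for $0<\rho\le1$.

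Apply the chain rule to $\mathcal H_s$. Conditioning on the full past, and passing from $Z_{t+1}$ to the kept arrows, can only increase each term. By Eq. (A5), the conditional mean of $\sum_jJ_{Z_tj}$ given $\mathcal G_t$ is at most $F(s_t)n_t$. Hence

$$\mathcal H_s\le2\sum_{t<T}\mathbb E\Big[n_t\big(G(s_t)-G(s_t-d_t)\big)^2\Big].$$

The variables $n_t$, $d_t$ and $D_t$ do not depend on $s$, so integration over $s$ removes the random shift. By the Cauchy–Schwarz inequality, $\int(G(s)-G(s-d))^2ds\le d^2\int G'^2ds$. By Eq. (18), $\mathbb E[n_t;\,d_t>0]\le U/J$. Therefore

$$\int_\sigma^\infty\mathcal H_s\,ds\le(\tfrac14+\eta)\,\frac{d^2TU}{J}.\tag{A6}$$

**Conclusion.** An event with probabilities $\tilde p$ and $p$ under two laws forces their relative entropy to be at least $\tilde p\ln(1/p)-\ln2$. Since $\mathbb P(Y_T=\emptyset)\le e^{-\Lambda}$ by Eq. (19),

$$\Lambda\,\mathbb P(D_T\ge s)\le\mathcal H_s+\ln2.$$

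Integrate over $\sigma\le s\le Td$, noting that $D_T\le Td$. With Eqs. (A4) and (A6), this gives

$$\Lambda\big[\eta d+(\tfrac12-2\eta)U\big]\le(\tfrac14+\eta)\frac{d^2U}{J}+d\ln2.$$

Because $\eta\Lambda>\ln2$, we must have $U>0$ and

$$\Lambda\le\frac{(1+4\eta)(1+\eta)^2}{(1-4\eta)^3}\,\frac{JK^2}{2}.$$

Letting $L\to\infty$ and then $\eta\to0$ proves Eq. (17). ∎

## Appendix B: Barely supercritical all-to-all networks

We prove Eq. (22). All couplings equal $J$, and all inequalities hold far enough along a sequence with $L\to\infty$ and $JL\to0$. Fix $\varepsilon\in(0,1/10)$ and set

$$a=(1+\varepsilon)\sqrt{2JL},\qquad\delta=\varepsilon a,\qquad N=\lceil e^{a/2+\delta}/J\rceil,\qquad m=JN.$$

Then $\sqrt J\ll a\ll1$. Write $x=Jk\le m\le2$ and $p=1-e^{-x}$, so that $k'\sim\mathrm{Bin}(N,p)$.

The positive solution of $x_*=m(1-e^{-x_*})$ satisfies $x_*\sim a+2\delta$ and $1-me^{-x_*}\sim x_*/2$. Define

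$$\alpha=\frac{(1+\varepsilon)h}{1-me^{-x_*}}=O(h/a)=o(\delta).$$

Let $\theta$ be normal with mean $a$ and variance $J$, conditioned to lie in $[\delta,a]$. Our test function is

$$f(k)=e^{-\alpha k}\big(1-\psi(k)\big),\qquad\psi(k)=\mathbb Ee^{-\theta k}.$$

Jensen's inequality and the tangent to $m(1-e^{-x})$ at $x_*$ give

$$\mathbb Ee^{-\alpha k'}\ge e^{-\alpha Np}\ge e^{-\alpha k+(1+\varepsilon)h(k-x_*/J)}.$$

Let $\tilde{\mathbb E}$ denote expectation under the law of $k'$ reweighted by $e^{-\alpha k'}$. It suffices to prove

$$1-\tilde{\mathbb E}\psi(k')\ge e^{-\varepsilon hk}\big(1-\psi(k)\big)\qquad\text{for }1\le k\le N.\tag{B1}$$

Indeed, this implies $Qf\ge e^{-(1+\varepsilon)hx_*/J}f$, so $K\le(1+\varepsilon)x_*/J$. Equation (22) follows by letting $\varepsilon$ tend to zero sufficiently slowly.

The reweighted law is binomial, with success probability at least $pe^{-\alpha}$. Using $1-e^{-u}\ge ue^{-u/2}$ and $\alpha\le\delta/2$, we obtain for each fixed $\theta$

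$$\tilde{\mathbb E}e^{-\theta k'}\le\exp\big[-Npe^{-\alpha}(1-e^{-\theta})\big]\le\exp\big[-k\theta\,e^{(a+\delta-x-\theta)/2}\big].\tag{B2}$$

**Case $x\le a-\delta$.** Put $z=\theta+x-a$. Since $e^u\ge1+u$ and $\delta\le\theta\le a$, the last exponent in Eq. (B2) is at most

$$-k\theta+\tfrac k2\big(a|z|-\delta^2\big).$$

After reweighting $\theta$ by $e^{-\theta k}$, the variable $z$ is centered normal with variance $J$, conditioned on an interval that contains zero. Thus $|z|$ is stochastically smaller than $\sqrt J\,|\mathcal N|$, where $\mathcal N$ is standard normal. Using $\mathbb Ee^{v|\mathcal N|}\le e^{v+v^2/2}$ for $v\ge0$, we find

$$\tilde{\mathbb E}\psi(k')\le\psi(k)\exp\Big[\tfrac k2\big(-\delta^2+a\sqrt J+a^3/4\big)\Big]\le\psi(k).$$

This implies Eq. (B1).

**Case $x>a-\delta$.** Put $y=ke^{-x/2}$ and $y_1=(a-2\delta)/J$. Equation (B2) gives $\tilde{\mathbb E}\psi(k')\le\psi(y)$.

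Since $xe^{-x/2}$ increases on $[0,2]$, we have $y\ge y_1\ge1/\delta$. Beyond $1/\delta$, the function $y\psi(y)$ decreases. The conditioning event in the definition of $\theta$ has probability at least $1/3$, so

$$\psi(y_1)\le3e^{-(a^2-4\delta^2)/(2J)}\le3e^{-(1+\varepsilon)L}.$$

Using $|\psi'|\le a\psi$, $k-y\le kx/2$ and $x\le3Jy$, we obtain

$$\psi(y)-\psi(k)\le\tfrac32ka\,Jy\,\psi(y)\le\tfrac92ka^2e^{-(1+\varepsilon)L}=O\big(Le^{-\varepsilon L}\big)\,hk.$$

Here $\psi(k)\le\psi(y_1)\le1/2$ and $hk\le2e^{-L}$. Equation (B1) follows, uniformly in $k$. ∎
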